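# Short proofs for perfect sampling of random forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random forest of a finite graph with positive edge weights is an acyclic edge set drawn with probability proportional to the product of its weights. Dai (2008) constructed two samplers for this distribution by coupling from the past (CFTP). He proved that they are exact, and that the one with a single lower chain takes exponential time on the square lattice with unit weights. This paper gives simpler proofs of these results. Exactness is read off from one formula for the update. The exponential bound is obtained by counting the edges of the lower chain. On the $n\times n$ lattice with unit weights, $n\ge2$, this chain needs on average at least $\frac12(3/2)^{n^2-1}$ steps to pass from the empty forest to a spanning tree, which improves the earlier bound of order $(5/3)^{n^2/2}$. Short proofs are also given for Dai's tree-based rejection sampler.

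*Keywords:* Bounding chain; coupling from the past; Ehrenfest urn; perfect sampling; random forest

2020 Mathematics Subject Classification: Primary 65C05; Secondary 05C80; 60J10

## 1. Introduction

Let $G=(V,\mathcal E)$ be a finite simple graph with $p$ vertices and at least one edge, and let each edge $e$ carry a weight $W_e>0$. A forest is a subset of $\mathcal E$ without cycles. A tree is a forest that connects all of $V$, or equivalently a forest with $p-1$ edges. The forest distribution is

$$\pi(F)\propto h(F)=\prod_{e\in F}W_e. \tag{1}$$

We write $\mathcal W_{\mathcal F(G)}$ and $\mathcal W_{\mathcal T(G)}$ for the sums of $h$ over all forests and all trees, respectively.

Efficient exact samplers for trees are classical; see [10]. For forests, Dai [4] combined the CFTP method of Propp and Wilson [9] with bounding chains [7], [8]. Later, Anari *et al.* [1] found a nearly linear-time approximate sampler for (1), and Göbel *et al.* [6] showed how to turn rapidly mixing chains into perfect samplers. These later results concern other algorithms. For the algorithms of [4], we know of no earlier proofs besides the original ones.

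The main result of [4] has two parts, and we prove both.

The first part is that the two CFTP algorithms are exact [4, Propositions 2–5]. This is Theorem 1, below. Our proof condenses Dai's case analysis. We write the update as one formula and follow one forest, which removes the calculations with unions and intersections over all the coupled chains. We also check termination, for which the lower-chain algorithm needs $G$ to be connected.

The second part, which has the longest proof in [4], is that the lower chain needs exponential time on the square lattice with unit weights [4, Proposition 7]. This is Theorem 2, and here our argument is different. Dai follows the largest component, distinguishes five types of update, bounds the boundary of that component, and estimates an exponential moment. We follow only the number of edges. This number can increase only through an isolated vertex, and a forest with many edges has few isolated vertices. One induction then gives the result, and raises the growth rate per vertex from $\sqrt{5/3}\approx1.29$ to $3/2$.

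Section 2 fixes the notation. The CFTP algorithms are treated in Section 3 and the rejection sampler in Section 4. Section 5 contains the running-time bounds, and Section 6 is a discussion. All the algorithms are due to Dai, but no result of [4] is assumed.

## 2. Preliminaries

We write $ij$ for the edge $\{i,j\}$, and $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$. The notation $i\leftrightarrow k|S$ means that a path in the edge set $S$ joins $i$ to $k$. All paths are simple. The set of neighbours of $i$ in $G$ is $\mathrm{bd}(i)$. A forest with $m$ edges has $p-m$ components, isolated vertices included.

Each step of each chain below uses an independent *input*. It consists of an arrow $(i,k)$, uniform among the $2|\mathcal E|$ oriented edges, and an independent $u\sim\mathrm{Unif}[0,1]$. Given the input, put $e=ik$ and

$$\theta_j=\frac{W_{ik}}{W_{ik}+W_{ij}},\qquad j\in\mathrm{bd}(i)\cup\{0\}.$$

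Here $0$ is a symbol outside $V$, with the conventions $W_{i0}=1$ and $S-i0=S$.

The *pivot* $j(F)$ of a forest $F$ is the vertex that follows $i$ on the path from $i$ to $k$ in $F-e$. If there is no such path, in particular if $e\in F$, then $j(F)=0$. This vertex also appears in [4, Appendix A].

## 3. Coupling from the past

### 3.1. The forest Markov chain

For an edge set $S$, define

$$\psi_j(S)=\begin{cases}S-ij+e&\text{if }u\le\theta_j,\\ S-e&\text{if }u>\theta_j.\end{cases} \tag{2}$$

Each map $\psi_j$ preserves inclusion. All the branches of [4, Algorithm 1] are instances of the following rule.

**Algorithm 1.** (*Forest Markov chain.*) Replace $F$ by $\phi(F)=\psi_{j(F)}(F)$.

**Proposition 1.** *The map $\phi$ takes forests to forests, and $\pi$ is stationary for Algorithm 1.*

*Proof.* If $j(F)=0$ then $F+e$ is a forest. Otherwise, the only cycle of $F+e$ contains the edge from $i$ to $j(F)$. So $\phi(F)$ is a forest.

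A move adds, deletes, or exchanges an edge. If $F$ and $F'=F+e$ are distinct forests, both have pivot $0$ for either orientation of $e$. The moves $F\to F'$ and $F'\to F$ then have probabilities in the ratio $W_e:1$.

An exchange $F\to F'=F-ij+ik$ can be made only by the arrow $(i,k)$. Since $F'+ij=F+ik$, the pivot of $F'$ for the arrow $(i,j)$ is $k$. The exchange and its reverse therefore have probabilities in the ratio $W_{ik}:W_{ij}$. In both cases the ratio is $\pi(F'):\pi(F)$, which is detailed balance. ∎

### 3.2. CFTP with a lower chain

The lower chain $\mathcal L$ records edges known to be in the current forest. Its update is [4, Algorithm 2], where the test in line 05 is read as $i\leftrightarrow k$, in agreement with the proof given there.

**Algorithm 2.** (*Lower chain.*) Let $A=\mathrm{bd}(i)\cup\{0\}$. Use the first line that applies.

1. If $i\leftrightarrow k|\mathcal L$, set $\mathcal L'=\psi_{j(\mathcal L)}(\mathcal L)$.
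2. If $u\le\theta_j$ for all $j\in A$, form $\mathcal L'$ by deleting all edges at $i$ from $\mathcal L$ and then adding $e$.
3. Otherwise, form $\mathcal L'$ by deleting from $\mathcal L$ all edges $ij$ with $u\le\theta_j$.

**Proposition 2.** *If $F$ is a forest and $\mathcal L\subseteq F$, then Algorithm 2 gives $\mathcal L'\subseteq\phi(F)$. In particular, $\mathcal L'$ is a forest.*

*Proof.* See Appendix A.

### 3.3. CFTP with bounding chains

The upper chain $\mathcal U$ records edges that may be in the current forest. The next rule is [4, Algorithms 4 and 5], apart from a tie of probability $0$ in line 4.

**Algorithm 3.** (*Bounding chains.*) Let $A$ consist of $0$ and all vertices that follow $i$ on some path from $i$ to $k$ in $\mathcal U-e$. Use the first line that applies.

1. If $i\leftrightarrow k|\mathcal L$, put $j=j(\mathcal L)$ and apply $\psi_j$ to both $\mathcal L$ and $\mathcal U$, except that $\mathcal U$ is left unchanged when $j\ne0$ and $u>\theta_j$.
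2. If $A=\{0\}$, apply $\psi_0$ to both sets.
3. If $u\le\theta_j$ for all $j\in A$, update $\mathcal L$ as in line 2 of Algorithm 2. Form $\mathcal U'$ by deleting from $\mathcal U+e$ all edges $il$ with $l\ne k$ and $l\leftrightarrow k|\mathcal L$.
4. If $u>\theta_j$ for all $j\in A$, delete $e$ from both sets.
5. Otherwise, update $\mathcal L$ as in line 3 of Algorithm 2, and set $\mathcal U'=\mathcal U+e$.

**Proposition 3.** *If $F$ is a forest and $\mathcal L\subseteq F\subseteq\mathcal U$, then Algorithm 3 gives $\mathcal L'\subseteq\phi(F)\subseteq\mathcal U'$.*

*Proof.* See Appendix B.

The two samplers [4, Algorithms 3 and 6] can now be stated together.

**Algorithm 4.** (*CFTP.*) Fix an integer $M\ge1$ and independent inputs for the times $-1,-2,\ldots$. The *lower-chain version* uses Algorithm 2, and the *two-chain version* uses Algorithm 3.

1. Start at time $-M$ with $\mathcal L=\varnothing$ and, in the two-chain version, $\mathcal U=\mathcal E$.
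2. Update until $\mathcal L$ is a tree or, in the two-chain version, $\mathcal L=\mathcal U$.
3. If this happens by time $0$, continue from $\mathcal L$ with Algorithm 1 and output the forest at time $0$.
4. Otherwise, double $M$ and return to line 1, keeping the same inputs.

**Theorem 1.** *Let $G$ have positive edge weights. The two-chain version of Algorithm 4 stops with probability $1$, and its output has distribution (1). The same holds for the lower-chain version if $G$ is connected.*

*Proof.* We first give, for each version, a sequence of at most $|\mathcal E|$ inputs that makes an attempt succeed. For two chains, choose each edge once, with $u$ above all the $\theta_j$. This leads to $\mathcal L=\mathcal U=\varnothing$. For the lower chain, order the vertices so that each one after the first has an earlier neighbour. Choose in turn an arrow from each such vertex to an earlier neighbour, with $u$ below all the $\theta_j$. This builds a tree.

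Both sequences have positive probability, and each new attempt begins with $M/2$ unused inputs. Hence the final value $M^*$ of $M$ is finite with probability $1$.

The rest is the argument of [9]. Run Algorithm 1 with the same inputs from time $-s$, starting from an independent sample of $\pi$. By Proposition 1, its state $Y_s$ at time $0$ has distribution $\pi$. If $s\ge M^*$ then, by Propositions 2 and 3, this chain respects the bounds of the last attempt. It equals $\mathcal L$ when line 2 ends, because a tree is contained in no other forest. So $Y_s$ is the output. Therefore, for every forest $F$,

$$|\mathrm P(\text{output}=F)-\pi(F)|\le \mathrm P(M^*>s)\to0\quad\text{as }s\to\infty.\qquad∎$$

Connectedness is necessary for the lower-chain version, since a disconnected graph has no tree.

## 4. Rejection sampling

Form $\tilde G$ by joining a new vertex $0$ to every vertex of $G$ with an edge of weight $1$. Let $c(F)$ be the product of the numbers of vertices in the components of $F$. The following is [4, Algorithm 8].

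**Algorithm 5.** (*Rejection sampler.*) Draw a tree of $\tilde G$ with probability proportional to its weight, for example as in [10]. Delete vertex $0$ to obtain a forest $F$. Output $F$ with probability $1/c(F)$, and otherwise repeat.

As Dai observed, $F$ arises from exactly $c(F)$ trees, since one vertex of each component must be joined to $0$. A single trial thus outputs $F$ with probability $h(F)/\mathcal W_{\mathcal T(\tilde G)}$. So the algorithm is exact, and its mean number of trials is

$$R(G)=\frac{\mathcal W_{\mathcal T(\tilde G)}}{\mathcal W_{\mathcal F(G)}}.$$

## 5. Complexity analysis for special graphs

In this section every edge has weight $1$. The square lattice $G_n$ has vertex set $\{1,\ldots,n\}^2$, with edges between vertices at distance $1$. It has $2n(n-1)$ edges, and its degrees are at most $4$.

### 5.1. Complexity of CFTP with a lower chain

Every $\theta_j$ now equals $\frac12$, so Algorithm 2 acts as follows (compare [4, Algorithm 9]).

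(a) If $u>\frac12$ then $\mathcal L'=\mathcal L-e$.

(b) If $u\le\frac12$ and $i\leftrightarrow k|\mathcal L$, then the number of edges does not change.

(c) If $u\le\frac12$ and $i$ is not connected to $k$ in $\mathcal L$, then all edges at $i$ are deleted and $e$ is added.

**Theorem 2.** *Let $n\ge2$ and $N=n^2-1$. Run Algorithm 2 on $G_n$ with unit weights, starting from $\mathcal L_0=\varnothing$. Then*

$$\mathrm P(\mathcal L_t\text{ is a tree})\le(2/3)^N\quad\text{for all }t\ge0.$$

*Consequently, the first time $\tau$ at which $\mathcal L_t$ is a tree satisfies*

$$\mathrm P(\tau\le t)\le t\,(2/3)^N\qquad\text{and}\qquad \mathrm E(\tau)\ge\tfrac12(3/2)^N.$$

*Proof.* See Appendix C.

The idea is that, when $\mathcal L$ has $m$ edges, at most $4(N-m)$ arrows can raise this number and at least $2m$ can lower it. These are the rates of an Ehrenfest urn with $N$ balls, each entering at rate $4$ and leaving at rate $2$. In equilibrium that urn is full with probability $(2/3)^N$.

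The bound carries over to the lower-chain version of Algorithm 4. An attempt from time $-M$ succeeds with probability $\mathrm P(\tau\le M)$. Summing over the doubling values of $M$ gives $\mathrm P(M^*\le t)\le2t(2/3)^N$.

### 5.2. Complexity of the rejection sampler

The next result recovers [4, Propositions 8 and 9].

**Proposition 4.** *With unit weights, the complete graph $K_p$, $p\ge2$, satisfies $R(K_p)\le\mathrm e(p+1)$, and the lattice $G_n$, $n\ge2$, satisfies $R(G_n)\ge1.145^{(n-1)^2}$.*

*Proof.* See Appendix D.

The growth rate obtained for the lattice in [4] is $4.2655/3.74101<1.141$. The proofs there use outside results on the number of forests of both graphs, which are not needed here.

## 6. Discussion

The lower chain is slow on the lattice because it gains edges only through isolated vertices, while it can lose any edge it holds. The shapes of its components play no part in the proof.

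Theorem 2 does not bound the running time of the two-chain version, which can stop with $\mathcal L=\mathcal U$ before $\mathcal L$ is a tree. The complexity of that version on the lattice was left open in [4], and we do not settle it.

## Appendix A. Proof of Proposition 2

In line 1, the path from $i$ to $k$ in $\mathcal L$ is also the unique such path in $F$. Hence $j(F)=j(\mathcal L)$, and the claim holds because $\psi_j$ preserves inclusion.

In lines 2 and 3 we have $e\notin\mathcal L$. By (2), an edge other than $e$ can leave $F$ only if it has the form $ij$ with $u\le\theta_j$. Both lines delete all such edges from $\mathcal L$. Finally, line 2 adds $e$. There $j(F)\in A$ gives $u\le\theta_{j(F)}$, so $e\in\phi(F)$. ∎

## Appendix B. Proof of Proposition 3

Since $F\subseteq\mathcal U$, we have $j(F)\in A$. In lines 1 and 2, the map applied to the bounds is $\psi_{j(F)}$, which preserves inclusion. The exception in line 1 can only enlarge $\mathcal U'$. In line 4 we have $\phi(F)=F-e$, so both inclusions hold.

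In lines 3 and 5 the lower inclusion follows from Appendix A, where the only property of $A$ used was $j(F)\in A$. Also $\phi(F)\subseteq\mathcal U+e$, which completes line 5. Each edge $il$ deleted from $\mathcal U+e$ in line 3 would close a cycle with $e$ and the path from $k$ to $l$ in $\mathcal L$. That path avoids $i$, so it lies with $e$ in $\mathcal L'\subseteq\phi(F)$. As $\phi(F)$ is a forest, $il\notin\phi(F)$. ∎

## Appendix C. Proof of Theorem 2

Let $X_t=|\mathcal L_t|$. By Proposition 2, $\mathcal L_t$ is a forest, so it is a tree exactly when $X_t=N$. Condition on $\mathcal L_t$, and suppose that $X_t=m$.

By (a)–(c), the count rises by at most $1$, and it rises only if $u\le\frac12$ and $i$ is isolated in $\mathcal L_t$. At most $4(N-m)$ arrows start at isolated vertices. Indeed, if $m\ge1$ then at most $N-m$ of the $N+1-m$ components are single vertices, and if $m=0$ then there are only $4n(n-1)\le4N$ arrows in all. By (a), the count falls if $u>\frac12$ and the arrow is one of the $2m$ orientations of edges of $\mathcal L_t$. Thus

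$$\mathrm P(\text{rise}\mid\mathcal L_t)\le a_m:=\frac{N-m}{|\mathcal E|},\qquad \mathrm P(\text{fall}\mid\mathcal L_t)\ge b_m:=\frac{m}{2|\mathcal E|}.$$

We now write out the usual comparison with a monotone chain (see [5]). Put $q_t(m)=\mathrm P(X_t\ge m)$. For $1\le m\le N$,

$$\begin{aligned}q_{t+1}(m)&\le q_t(m)+a_{m-1}\mathrm P(X_t=m-1)-b_m\mathrm P(X_t=m)\\&=a_{m-1}q_t(m-1)+(1-a_{m-1}-b_m)\,q_t(m)+b_m\,q_t(m+1).\end{aligned} \tag{3}$$

The coefficients in the last line are nonnegative, since $a_{m-1}+b_m\le n^2/|\mathcal E|\le1$.

Let $Z\sim\mathrm{Bin}(N,\frac23)$ and $q(m)=\mathrm P(Z\ge m)$. We have $a_{m-1}\mathrm P(Z=m-1)=b_m\mathrm P(Z=m)$, so the last line of (3) equals $q(m)$ when $q_t$ is replaced by $q$. Moreover, $q_0\le q$, and $q_t$ always agrees with $q$ at $m=0$ and $m=N+1$. By induction, $q_t\le q$ for all $t$. In particular,

$$\mathrm P(\mathcal L_t\text{ is a tree})=q_t(N)\le(2/3)^N=:\varepsilon.$$

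A union bound gives $\mathrm P(\tau\le t)\le t\varepsilon$ for all real $t\ge0$. Therefore,

$$\mathrm E(\tau)\ge\int_0^{1/\varepsilon}(1-t\varepsilon)\,\mathrm dt=\frac1{2\varepsilon}.\qquad∎$$

## Appendix D. Proof of Proposition 4

Every tree is a forest, and $K_p$ has $p^{p-2}$ trees by Cayley's formula. Hence

$$R(K_p)\le\frac{(p+1)^{p-1}}{p^{p-2}}\le\mathrm e(p+1).$$

For the lattice we bound the forests by edge-disjoint cycles and the trees by closed walks. Both devices are standard and appear, for example, in [2].

Put $r=n-1$, and colour the $r^2$ unit squares like a chessboard. One colour class consists of at least $r^2/2$ edge-disjoint $4$-cycles, and a forest contains none of them. So

$$\mathcal W_{\mathcal F(G_n)}\le2^{2nr}(15/16)^{r^2/2}=4^r\,15^{r^2/2}. \tag{4}$$

Let $x_a=2\cos(\pi a/n)$, where $\pi$ now denotes the number. We use three textbook facts [3, Chapter 1].

- By the matrix tree theorem, $\mathcal W_{\mathcal T(\tilde G_n)}=\det(I+\Delta)$, where $\Delta$ is the Laplacian matrix of $G_n$.
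- The eigenvalues of $\Delta$ are $4-x_a-x_b$ for $0\le a,b\le r$.
- The adjacency eigenvalues of $G_r$ are $z_{ab}=x_a+x_b$ for $1\le a,b\le r$.

Since $x_0=2$ and $x_{n-a}=-x_a$, these give

$$\mathcal W_{\mathcal T(\tilde G_n)}=\prod_{a=1}^r(9-x_a^2)\prod_{a,b=1}^r(25-z_{ab}^2)^{1/2}.$$

The first product is at least $5^r$. The means of $z_{ab}^2$ and $z_{ab}^4$ are at most $4$ and $36$, the numbers of closed walks of lengths $2$ and $4$ from a vertex of $\mathbb Z^2$. For $|z|\le4$, the inequality $\log(1-w)\ge-w-w^2/(2(1-w))$ with $w=z^2/25\le16/25$ gives

$$\log\Big(1-\frac{z^2}{25}\Big)\ge-\frac{z^2}{25}-\frac{z^4}{450}.$$

The mean of the right-hand side over the $z_{ab}$ is at least $-6/25$. So the second product is at least $(5\mathrm e^{-3/25})^{r^2}$. With (4), we obtain

$$R(G_n)\ge\big(\sqrt{5/3}\;\mathrm e^{-3/25}\big)^{r^2}\ge1.145^{\,r^2}.\qquad∎$$
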